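\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{prob}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tl}{\widetilde{\lambda}}
\newcommand{\tL}{\widetilde{\Lambda}}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\hL}{\widehat{\Lambda}}
\newcommand{\bY}{\overline{Y}{}}

\title{A short proof of tightness for nonparametric posterior learning in emission tomography}
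\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the tightness theorem of Goncharov, Barat and Dautremer for nonparametric posterior learning in emission tomography with MRI side information. The proof rests on one deterministic estimate: under a domination condition, the sinogram fitted by nonnegative Poisson likelihood is Lipschitz in the Hellinger distance between data vectors. The estimate follows by adding two first-order optimality inequalities. It covers both the misspecified MRI model and the final penalized reconstruction, and it replaces the quadratic approximations, the duality argument and the identifiability analysis of the original proof. Several hypotheses of the theorem turn out to be unnecessary. The same estimate shows that the samples can always be centered at the penalized maximum likelihood estimator.
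\end{abstract}

\section{Introduction}

In emission tomography (ET), which includes PET and SPECT, the concentration of a radioactive tracer is recovered from photon counts. The counts are modeled by independent Poisson variables whose means depend linearly on a nonnegative image; see, e.g., \citet{SV82}. To quantify the uncertainty of reconstructions, \citet{GBD21} adapted to ET the nonparametric posterior learning (NPL) of \citet{LWH18} and \citet{FLH19}, which extends the weighted likelihood bootstrap of \citet{NR94}. Their sampler mixes the counts with pseudo-counts from a coarse MRI-based model, perturbs the mixture at random, and maximizes a penalized likelihood.

We are concerned with the following problem.

\begin{prob}\label{prob:main}
Bound the spread of NPL samples as the acquisition time $t$ tends to infinity, for almost every trajectory of the data.
\end{prob}

Problem~\ref{prob:main} is non-regular: the true image may lie on the boundary of the positive cone, some intensities may vanish, and the design has a kernel. For Bayesian posteriors the boundary effects were described by \citet{BG14}. For randomly weighted estimators, conditional limit theorems were obtained by \citet{NN22} for the LASSO and by \citet{RX26} for regular i.i.d.\ models with smooth equality constraints. These results do not cover the sampler above.

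The main result of \citet[Theorem~5]{GBD21} answers Problem~\ref{prob:main}. Around a suitable estimator, the spread is $o(1/t)$ in pixels crossed by a line of zero intensity and $O(1/\sqrt t)$ in identifiable directions orthogonal to those pixels. Their proof is the only one known to us; we refer throughout to its arXiv version. It uses two auxiliary theorems on the MRI model and seven dedicated lemmas. The objective is approximated by two successive quadratic processes, minimizers are compared by the method of \citet{HP11}, the resulting quadratic program is bounded through its dual, and the penalty is controlled by the results of \citet{W03} on inf-projections.

Here we compare exact minimizers directly. The stability estimate of Proposition~\ref{prop:stab} is applied to the MRI model and to the final reconstruction, and one more use of the optimality inequality gives the fast rate. From probability we need only the inequalities of Markov and Chebyshev and the law of the iterated logarithm. No result of \citet{GBD21} is used.

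The tools have a long history. Adding two variational inequalities to get stability goes back at least to \citet{LS67}. The Hellinger distance was used for maximum likelihood in convex models by \citet{vdG93}, and \citet{P01} introduced weighted versions for misspecified convex models. His inequalities are the closest relatives of Proposition~\ref{prop:stab} that we know. Lemma~\ref{lem:hoffman} is a case of the error bound of \citet{H52}; we include a short proof by the familiar sign-pattern argument, cf.\ \citet{R69}. Finally, viewing an approximate solution as an exact solution for nearby data is the backward error analysis of \citet{Wi63}.

Section~\ref{sect:prelim} fixes the model and states two elementary lemmas, and Section~\ref{sect:algo} recalls the sampler. The results are stated in Section~\ref{sect:results} and discussed in Section~\ref{sect:discussion}. Their proofs are in Appendix~\ref{app:proofs}.

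\section{Preliminaries}\label{sect:prelim}

\subsection{Notations}

The relation $x\preceq y$ is understood coordinatewise, $\|\cdot\|$ is the $\ell_1$-norm, and $\|\cdot\|_2$ is the Euclidean norm. The orthogonal projector onto a subspace $\mathcal{E}$ is $\Pi_{\mathcal{E}}$. The gamma law $\Gamma(\alpha,\sigma)$ has mean $\alpha\sigma$ and variance $\alpha\sigma^2$; for $\alpha=0$ it is the point mass at zero. The Hellinger distance on $\R^d_+$ is
\[
h(x,y)=\Big(\sum_{i=1}^d(\sqrt{x_i}-\sqrt{y_i})^2\Big)^{1/2}.
\]
A \emph{design} is a matrix $B\in\mathrm{Mat}(d,n)$ with nonnegative entries and no zero column. Its rows are $b_i^T$. If $\kappa>0$ is its smallest column sum, then
\begin{equation}\label{eq:coercive}
\|B\lambda\|\geq\kappa\|\lambda\|\quad\text{for }\lambda\succeq0 .
\end{equation}

\subsection{Poisson model for ET}

Let $A\in\mathrm{Mat}(d,p)$ be a design with nonzero rows $a_i^T$. Rows correspond to lines of response and columns to pixels.

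\begin{assumption}[well-specified model]\label{as:model}
The counts $Y^t_1,\dots,Y^t_d$, $t\geq 0$, are independent Poisson processes with intensities $\Lambda^*=A\lambda_*$ for some $\lambda_*\in\R^p_+$.
\end{assumption}

Put $\bY^t=Y^t/t$, $I_0=\{i:\Lambda_i^*=0\}$ and $I_1=\{i:\Lambda_i^*>0\}$. With $e_1,\dots,e_p$ the standard basis, let
\[
\V=\mathrm{Span}\{e_j: a_{ij}>0\text{ for some }i\in I_0\},\qquad
\U=\V^\perp\cap\mathrm{Span}\{a_i:i\in I_1\}.
\]
By the definition of $\V$ there is $c>0$ such that
\begin{equation}\label{eq:V}
a_i^T\Pi_\V\lambda=a_i^T\lambda\ \ (i\in I_0),\qquad
\sum_{i\in I_0}a_i^T\lambda\geq c\,\|\Pi_\V\lambda\|\qquad\text{for }\lambda\succeq0 .
\end{equation}

\subsection{Regularization penalty and fits}

Let $B\in\mathrm{Mat}(d,n)$ be a design. A \emph{penalty} is any convex function $\varphi:\R^n\to\R$. It is Lipschitz on bounded sets and has a subgradient at the origin, so for some $G>0$
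\begin{equation}\label{eq:G}
\varphi(0)-\varphi(\lambda)\leq G\|\lambda\|\quad\text{for all }\lambda .
\end{equation}
We set $\eps_0=\kappa/(2G)$.

\begin{definition}
Let $x\in\R^d_+$ and $\eps\geq0$. An \emph{$\eps$-fit of $x$ with design $B$} is any minimizer over $\R^n_+$, with finite value, of $L(\lambda\mid x)+\eps\varphi(\lambda)$, where
\[
L(\lambda\mid x)=\sum_{i=1}^d\big(b_i^T\lambda-x_i\log b_i^T\lambda\big),\qquad 0\log0=0 .
\]
\end{definition}

For $\eps\leq\eps_0$ the objective is lower semicontinuous and, by \eqref{eq:coercive} and \eqref{eq:G}, coercive. Hence a fit exists if $b_i\neq0$ whenever $x_i>0$. Uniqueness is never needed.

\begin{lem}[first-order inequality]\label{lem:vi}
Let $\lambda$ be an $\eps$-fit of $x$ and $\Lambda=B\lambda$. Put $r_i=x_i/\Lambda_i$ if $x_i>0$ and $r_i=0$ otherwise, so that $x_i=r_i\Lambda_i$ for all $i$. Then
\begin{equation}\label{eq:vi}
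\sum_{i=1}^d(1-r_i)\,b_i^T(\lambda-\mu)\leq\eps\big(\varphi(\mu)-\varphi(\lambda)\big)\quad\text{for all }\mu\succeq0 .
\end{equation}
In particular,
\begin{equation}\label{eq:mass}
\|\Lambda\|\leq\|x\|+\eps\big(\varphi(0)-\varphi(\lambda)\big),\qquad\text{and}\qquad \|\Lambda\|=\|x\|\ \text{ if }\eps=0 .
\end{equation}
\end{lem}

The last identity is the usual preservation of total counts; see \citet{SV82}.

\begin{lem}[Hoffman's bound]\label{lem:hoffman}
There is $H=H(B)$ such that for all $\lambda,\nu\succeq0$ one can find $\mu\succeq0$ with $B\mu=B\nu$ and $\|\mu-\lambda\|\leq H\|B\nu-B\lambda\|$.
\end{lem}

\section{The NPL sampler for emission tomography}\label{sect:algo}

The MRI data enter through a second design $A_\M\in\mathrm{Mat}(d,p_\M)$, whose columns correspond to anatomical segments. Its rows with indices in $I_1$ are nonzero, as is necessary for step~2 below to make sense. Algorithm~\ref{alg} produces one sample of \citet[Algorithms~4 and~5]{GBD21}, where $Z^t$, $X^t$, $\tl^t$ are denoted by $\tL^t$, $\tL^t_b$, $\tl^t_b$. If a fit is not unique, any measurable choice is allowed.

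\medskip
\begin{algorithm}[H]
\KwData{sinogram $Y^t$}
\KwIn{designs $A$, $A_\M$; penalty $\varphi$ on $\R^p$; parameters $\theta^t\geq0$, $\beta^t\geq0$}
Draw independent $Z_i^t\sim\Gamma(Y_i^t,t^{-1})$, $i=1,\dots,d$\;
Take a $0$-fit $\tl^t_\M$ of $Z^t$ with design $A_\M$ and put $\tL^t_\M=A_\M\tl^t_\M$\;
Draw independent $X_i^t\sim\Gamma\big(Y_i^t+\theta^t\tL^t_{\M,i},(t+\theta^t)^{-1}\big)$, $i=1,\dots,d$\;
Take a $(\beta^t/t)$-fit $\tl^t$ of $X^t$ with design $A$\;
\KwOut{$\tl^t$}
\caption{One NPL sample with MRI data}\label{alg}
\end{algorithm}

\section{Asymptotic analysis of the sampler}\label{sect:results}

\subsection{Conditional convergence}

Once a trajectory $Y$ of the counts is fixed, only the draws in Algorithm~\ref{alg} are random. We write $P_Y$ and $E_Y$ for their law and expectation.

\begin{definition}\label{def:cp}
We write $U^t=o_{cp}(1)$, or $U^t\xrightarrow{c.p.}0$, if $P_Y(\|U^t\|>\delta)\to0$ as $t\to+\infty$ for each $\delta>0$. We write $U^t=O_{cp}(1)$, and call $U^t$ \emph{conditionally tight}, if
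\[
\lim_{K\to+\infty}\ \limsup_{t\to+\infty}P_Y(\|U^t\|>K)=0 .
\]
The notation $U^t=O_{cp}(\gamma_t)$ means $U^t/\gamma_t=O_{cp}(1)$.
\end{definition}

\citet{GBD21} write the definition of tightness with a supremum over all $t>0$, although their hypotheses and their proof concern only $t\to+\infty$. Bounded time intervals are treated in Appendix~\ref{app:bounded}.

\subsection{Stability of fits}

The next two statements are deterministic.

\begin{proposition}[stability]\label{prop:stab}
For every design $B$, penalty $\varphi$ and $R\geq1$ there is a constant $C$ with the following property. Let $\|x\|,\|y\|\leq R$ and $0\le\eps\leq\eps_0$. Let $\lambda$ be an $\eps$-fit of $x$, and let $\nu$ be a $0$-fit of $y$ such that
\begin{equation}\label{eq:dom}
B\nu\preceq R\,y .
\end{equation}
Then
\begin{equation}\label{eq:stab}
\|B\lambda-B\nu\|\leq C\big(h(x,y)+\eps\big).
\end{equation}
\end{proposition}

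Neither $x$ nor $y$ has to lie in $B\R^n_+$, and both may have zero coordinates.

\begin{proposition}[pixels on lines of zero intensity]\label{prop:V}
There are $\delta,C>0$, depending only on $A$, $\varphi$ and $\Lambda^*$, such that if $\|x-\Lambda^*\|+\eps\leq\delta$, then every $\eps$-fit $\lambda$ of $x$ with design $A$ satisfies
\[
\|\Pi_\V\lambda\|\leq C\sum_{i\in I_0}x_i .
\]
\end{proposition}

\subsection{Tightness}

\begin{assumption}[non-expansiveness condition]\label{as:nonexp}
There is a $0$-fit $\lambda_{\M,*}$ of $\Lambda^*$ with design $A_\M$ such that $\Lambda^*_\M=A_\M\lambda_{\M,*}$ vanishes on $I_0$.
\end{assumption}

This is Assumption~3 of \citet{GBD21}. It says exactly that $\Lambda^*_\M\preceq R\Lambda^*$ for some $R$, which is condition \eqref{eq:dom}.

\begin{theorem}[\citealp{GBD21}, Theorem~5]\label{thm:main}
Suppose that Assumptions~\ref{as:model} and~\ref{as:nonexp} hold, that $\varphi$ is convex, and that
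\begin{equation}\label{eq:rates}
\theta^t=o\big(\sqrt{t/\log\log t}\big),\qquad \beta^t=O(\sqrt t).
\end{equation}
Let $\hl^t\succeq0$ be an estimator and $\hL^t=A\hl^t$. Suppose that almost surely, as $t\to+\infty$,
\begin{align}
S^t:=\sum_{i\in I_1}\frac{\bY^t_i-\hL^t_i}{\hL^t_i}\,a_i&=O(t^{-1/2}),\label{eq:score}\\
t\hL^t_i&\to0\quad\text{for }i\in I_0 ,\label{eq:zero}
\end{align}
where \eqref{eq:score} presupposes that its denominators are eventually positive. Then, for almost every trajectory of the counts,
\begin{itemize}
\item[(i)] $t\,\Pi_\V(\tl^t-\hl^t)\xrightarrow{c.p.}0$;
\item[(ii)] $\sqrt t\,A(\tl^t-\hl^t)$ and $\sqrt t\,\Pi_\U(\tl^t-\hl^t)$ are conditionally tight.
\end{itemize}
\end{theorem}

\begin{remark}
The original statement also assumes that $\hl^t$ is strongly consistent on $\V\oplus\U$, that $A_\M$ is injective, that $\varphi$ is strictly convex along $\ker A$, and that $\beta^t=o(\sqrt t)$. In (ii) it asserts only the tightness of the projection onto $\U$, which can be strictly less. For example, if $a_1=\frac12(1,0,0)^T$, $a_2=\frac12(1,1,1)^T$ and $\lambda_*=(0,1,1)^T$, then $\U=\{0\}$.
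\end{remark}

\subsection{Centering and consistency}

This subsection is not needed for Theorem~\ref{thm:main}. \citet[Conjecture~1]{GBD21} expected the penalized maximum likelihood estimator, that is, a $(\beta^t/t)$-fit of $\bY^t$, to satisfy \eqref{eq:score} and \eqref{eq:zero}. For some models, however, no nonnegative estimator satisfies \eqref{eq:score}. Take
\[
A=\frac14\begin{pmatrix}1&1&1\\1&0&0\end{pmatrix},\qquad \lambda_*=(4,0,0)^T,\qquad \Lambda^*=(1,1)^T .
\]
The rows are independent, so \eqref{eq:score} forces $\hL^t=\bY^t+O(t^{-1/2})$. Since $\hL^t_2\leq\hL^t_1$, the ratio $(Y^t_2-Y^t_1)/\sqrt t$ is then bounded above for large $t$. This has probability zero by the law of the iterated logarithm. The intended conclusion holds nevertheless.

\begin{cor}[centering at the penalized MLE]\label{cor:pmle}
Under Assumptions~\ref{as:model}, \ref{as:nonexp} and \eqref{eq:rates}, statements (i) and (ii) of Theorem~\ref{thm:main} hold when $\hl^t$ is any $(\beta^t/t)$-fit of $\bY^t$ with design $A$.
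\end{cor}

We also recover the consistency theorem of \citet[Theorem~2]{GBD21}.

\begin{cor}[consistency]\label{cor:cons}
Suppose that Assumption~\ref{as:model} holds, $\theta^t=o(t)$, $0<\beta^t=o(t)$, and the penalty $\varphi$ is strictly convex along $\ker A$. Let $\lambda_{opt}$ be the unique minimizer of $\varphi$ on the compact convex set $\{\lambda\succeq0:A\lambda=\Lambda^*\}$. Then $\tl^t-\lambda_{opt}\xrightarrow{c.p.}0$ for almost every trajectory.
\end{cor}

\section{Discussion}\label{sect:discussion}

Tightness is an upper bound, so it can be proved without describing the limiting optimization problem or its active constraints. The Hellinger distance suits this bound because errors of order $t^{-1/2}$ on $I_1$ and of order $t^{-1}$ on $I_0$ have the same size in it. Each hypothesis then has a clear role. Non-expansiveness is the domination condition for the MRI model. The bound on $\theta^t$ makes the pseudo-counts on $I_0$ tend to zero. Conditions \eqref{eq:score} and \eqref{eq:zero} make $\hl^t$ an exact fit of data close to $\bY^t$.

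The constants depend on the design and on $\Lambda^*$, and we have not studied their growth with the dimension. We make no claim about the limiting law of the samples or the coverage of credible sets.

\appendix

\section{Law of the iterated logarithm}\label{app:lil}

The theorem of \citet{HW41} states that a random walk $W_n$ with i.i.d.\ centered increments of variance $\sigma^2\in(0,\infty)$ satisfies $\limsup_n W_n/\sqrt{2\sigma^2n\log\log n}=1$ almost surely. Apply it to $\pm(Y_i^n-n\Lambda_i^*)$, $i\in I_1$, and use the monotonicity of $Y_i^t$ between integers. Under Assumption~\ref{as:model} we get, almost surely,
\begin{equation}\label{eq:lil}
\bY^t-\Lambda^*=O\big(\sqrt{(\log\log t)/t}\big),\qquad Y_i^t=0\ \text{ for all } t \text{ and all } i\in I_0 .
\end{equation}

\section{Proofs}\label{app:proofs}

The letter $C$ denotes constants which may change from line to line.

\subsection{Proof of Lemma~\ref{lem:vi}}

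\begin{proof}
For $0<\tau\leq1$ the point $\lambda_\tau=\lambda+\tau(\mu-\lambda)$ is nonnegative. Minimality of $\lambda$ and convexity of $\varphi$ give
\[
L(\lambda\mid x)-L(\lambda_\tau\mid x)\leq\eps\tau\big(\varphi(\mu)-\varphi(\lambda)\big).
\]
The $i$-th term of $L$ is linear if $x_i=0$, and otherwise it is smooth at $\lambda$ because $\Lambda_i>0$. Dividing by $\tau$ and letting $\tau\to0$ gives \eqref{eq:vi}. Since $\sum_i(1-r_i)\Lambda_i=\|\Lambda\|-\|x\|$, the choices $\mu=0$ and $\mu=2\lambda$ give \eqref{eq:mass}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hoffman}}

\begin{proof}
Let $\mu$ be a point of the set $\{\mu\succeq0:B\mu=B\nu\}$ nearest to $\lambda$. Put $u=\mu-\lambda$ and consider the closed cone $K=\{(\alpha_1u_1,\dots,\alpha_nu_n):\alpha\succeq0\}$. Suppose that $0\neq k\in K\cap\ker B$. For small $\tau>0$ each coordinate of $\mu-\tau k$ lies between those of $\lambda$ and $\mu$, so $\mu-\tau k$ is a strictly nearer point of the same set. This contradiction shows that $K\cap\ker B=\{0\}$. By compactness of the unit sphere of $K$, there is $H_K$ with $\|k\|\leq H_K\|Bk\|$ for all $k\in K$, in particular for $k=u$. The cone depends only on the signs of the $u_j$, so finitely many cones occur. Take $H=\max H_K$.
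\end{proof}

\subsection{Proof of Proposition~\ref{prop:stab}}

\begin{proof}
Put $\Lambda=B\lambda$, $N=B\nu$, $D=\|\Lambda-N\|$ and $h=h(x,y)$. By \eqref{eq:mass}, \eqref{eq:G} and \eqref{eq:coercive} we have $\|\Lambda\|\leq\|x\|+\eps G\|\lambda\|\leq R+\|\Lambda\|/2$. Together with \eqref{eq:mass} for $\nu$, this gives
\begin{equation}\label{eq:bounds}
\|\lambda\|,\|\nu\|\leq 2R/\kappa,\qquad \|\Lambda\|\leq\|x\|+C\eps,\qquad\|N\|=\|y\|\leq R .
\end{equation}
Every $\mu\succeq0$ with $B\mu=N$ is also a $0$-fit of $y$. By Lemma~\ref{lem:hoffman} we may therefore assume that $\|\nu-\lambda\|\leq HD$, and then $\varphi(\nu)-\varphi(\lambda)\leq CD$.

Write $x_i=r_i\Lambda_i$ and $y_i=s_iN_i$ as in Lemma~\ref{lem:vi}. Add inequality \eqref{eq:vi} for $\lambda$, tested at $\nu$, to inequality \eqref{eq:vi} for $\nu$, tested at $\lambda$:
\begin{equation}\label{eq:sum}
\sum_{i=1}^d(s_i-r_i)(\Lambda_i-N_i)\leq C\eps D .
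\end{equation}
Let
\[
z_i=(\sqrt{s_i}+\sqrt{r_i})(\sqrt{\Lambda_i}-\sqrt{N_i}),\quad\text{so that}\quad
z_i-2(\sqrt{x_i}-\sqrt{y_i})=(\sqrt{s_i}-\sqrt{r_i})(\sqrt{\Lambda_i}+\sqrt{N_i}).
\]
The product of these two quantities is the $i$-th term of \eqref{eq:sum}. By the Cauchy--Schwarz inequality, $\|z\|_2^2\leq2h\|z\|_2+C\eps D$, whence
\begin{equation}\label{eq:z}
\|z\|_2\leq2h+\sqrt{C\eps D}.
\end{equation}
If $N_i>\Lambda_i$, then $N_i>0$, so $s_i\geq1/R$ by \eqref{eq:dom}, and
\[
N_i-\Lambda_i\leq2\sqrt{N_i}\,(\sqrt{N_i}-\sqrt{\Lambda_i})\leq2R\,|z_i| .
\]
Using this, \eqref{eq:bounds}, \eqref{eq:z} and the Cauchy--Schwarz bound $\|x-y\|\leq2\sqrt R\,h$, we obtain
\[
D=\|\Lambda\|-\|N\|+2\sum_{i:\,N_i>\Lambda_i}(N_i-\Lambda_i)
\leq\|x-y\|+C\eps+4R\|z\|
\leq C\big(h+\eps+\sqrt{\eps D}\big).
\]
Since $C\sqrt{\eps D}\leq D/2+C^2\eps/2$, formula \eqref{eq:stab} follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:V}}

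\begin{proof}
For $w\geq 0$ the function $u\mapsto u-w\log u$ is minimal on $\R_+$ at $u=w$, so $\lambda_*$ is a $0$-fit of $\Lambda^*$. Put $\Lambda=A\lambda$. For small $\delta$, Proposition~\ref{prop:stab} with $y=\Lambda^*$ and $\nu=\lambda_*$ gives
\begin{equation}\label{eq:cons}
\|\Lambda-\Lambda^*\|\leq C\big(h(x,\Lambda^*)+\eps\big).
\end{equation}
Thus $\lambda$ is bounded, and for $i\in I_1$ the ratios $r_i=x_i/\Lambda_i$ tend to $1$ uniformly as $\delta\to0$.

Let $v=\Pi_\V\lambda$. As $\V$ is a coordinate subspace, $\lambda-v\succeq0$. By \eqref{eq:V}, inequality \eqref{eq:vi} with $\mu=\lambda-v$ yields
\[
\sum_{i\in I_0}(\Lambda_i-x_i)+\sum_{i\in I_1}(1-r_i)\,a_i^Tv\leq C\eps\|v\| .
\]
Hence
\[
c\|v\|\leq\sum_{i\in I_0}\Lambda_i\leq\sum_{i\in I_0}x_i+C\Big(\eps+\sum_{i\in I_1}|1-r_i|\Big)\|v\| ,
\]
and for small $\delta$ the last term is at most $c\|v\|/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

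\begin{proof}
Fix a trajectory on which \eqref{eq:score}, \eqref{eq:zero} and \eqref{eq:lil} hold, and let $t$ be large. We shall use the elementary bound
\begin{equation}\label{eq:h}
h(x,y)\leq\sum_{i\in I_1}\frac{|x_i-y_i|}{\sqrt{y_i}}+\sum_{i\in I_0}(\sqrt{x_i}+\sqrt{y_i}),
\end{equation}
valid whenever $y$ is positive on $I_1$.

\smallskip
\emph{Step 1: the perturbed data.}
The variable $Z_i^t$ has mean $\bY_i^t$ and variance $\bY_i^t/t$. So $Z^t-\bY^t=O_{cp}(t^{-1/2})$ and $Z^t$ vanishes on $I_0$. By \eqref{eq:mass}, $E_Y\|\tL^t_\M\|=E_Y\|Z^t\|=\|\bY^t\|$. Given $\tL^t_\M$, the variable $X_i^t$ has mean
\[
m_i=\bY_i^t+\frac{\theta^t}{t+\theta^t}\big(\tL^t_{\M,i}-\bY_i^t\big)
\]
and variance $m_i/(t+\theta^t)$. Therefore $E_Y(X_i^t-m_i)^2\leq\|\bY^t\|/t$, and
\begin{equation}\label{eq:X}
X^t-\bY^t=O_{cp}\big(t^{-1/2}+\theta^t/t\big).
\end{equation}
Under \eqref{eq:rates} the right-hand side is $O_{cp}(t^{-1/2})$.

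By Assumption~\ref{as:nonexp}, Proposition~\ref{prop:stab} applies with $B=A_\M$, no penalty, $x=Z^t$, $y=\Lambda^*$ and $\nu=\lambda_{\M,*}$. Here $R>\|\Lambda^*\|$ is a large constant, so that $P_Y(\|Z^t\|\leq R)\to1$. With \eqref{eq:h} and \eqref{eq:lil} it gives
\[
\tL^t_\M-\Lambda^*_\M=O_{cp}\big(\sqrt{(\log\log t)/t}\big).
\]
For $i\in I_0$ we have $\Lambda^*_{\M,i}=\bY_i^t=0$, so $tm_i\leq\theta^t\tL^t_{\M,i}=o_{cp}(1)$ by \eqref{eq:rates}. Markov's inequality, applied given $\tL^t_\M$, shows that $P_Y(tX_i^t>\delta)\leq E_Y\min(1,tm_i/\delta)\to0$ for each $\delta>0$. That is,
\begin{equation}\label{eq:X0}
tX_i^t=o_{cp}(1)\quad\text{for }i\in I_0 .
\end{equation}
Formulas \eqref{eq:h}--\eqref{eq:X0} imply
\begin{equation}\label{eq:hX}
h(X^t,\bY^t)=O_{cp}(t^{-1/2}).
\end{equation}

\smallskip
\emph{Step 2: statement (i).}
We have $X^t-\Lambda^*=o_{cp}(1)$ and $\beta^t/t\to0$. So Proposition~\ref{prop:V} and \eqref{eq:X0} give $t\,\Pi_\V\tl^t=o_{cp}(1)$. Also $t\,\Pi_\V\hl^t\to0$ by \eqref{eq:V} and \eqref{eq:zero}.

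\smallskip
\emph{Step 3: statement (ii).}
We first show that $\hl^t$ is a $0$-fit of a vector close to $\bY^t$. The linear map $\rho\mapsto\sum_{i\in I_1}\rho_ia_i$ has a linear right inverse on its range, which contains $S^t$. Hence $S^t=\sum_{i\in I_1}\rho^t_ia_i$ with $\rho^t=O(t^{-1/2})$. Define
\[
y_i^t=\bY_i^t-\rho_i^t\hL_i^t\quad(i\in I_1),\qquad y_i^t=\hL_i^t\quad(i\in I_0).
\]
Then
\begin{equation}\label{eq:grad}
\sum_{i\in I_1}\big(1-y_i^t/\hL_i^t\big)a_i=0 .
\end{equation}
The scalar product of \eqref{eq:grad} with $\hl^t$ gives $\sum_{i\in I_1}(1+\rho_i^t)\hL_i^t=\|\bY^t\|$. With \eqref{eq:zero}, this shows that $\hL^t$ is bounded. Consequently $y_i^t=\bY_i^t+O(t^{-1/2})\to\Lambda_i^*>0$ on $I_1$, while $y_i^t=o(1/t)$ on $I_0$. So for some constant $R\geq\|\Lambda^*\|+1$ and all large $t$,
\begin{equation}\label{eq:y}
\|y^t\|\leq R,\qquad \hL^t\preceq R\,y^t,\qquad h(\bY^t,y^t)=O(t^{-1/2}).
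\end{equation}
The sum of the terms of $L(\cdot\mid y^t)$ with $i\in I_1$ is convex, and by \eqref{eq:grad} its gradient vanishes at $\hl^t$. Each term with $i\in I_0$ is minimal at $\hl^t$ because $\hL_i^t=y_i^t$. Thus $\hl^t$ is a $0$-fit of $y^t$.

On the event $\|X^t\|\leq R$, whose probability tends to one, Proposition~\ref{prop:stab} now gives
\[
\|A(\tl^t-\hl^t)\|\leq C\big(h(X^t,\bY^t)+h(\bY^t,y^t)+\beta^t/t\big).
\]
The right-hand side is $O_{cp}(t^{-1/2})$ by \eqref{eq:hX}, \eqref{eq:y} and \eqref{eq:rates}. Finally, $\U$ is orthogonal to $\ker A$, so $\|\Pi_\U u\|\leq C\|Au\|$ for all $u\in\R^p$. This gives (ii).
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:pmle} and~\ref{cor:cons}}

\begin{proof}[Proof of Corollary~\ref{cor:pmle}]
Formula \eqref{eq:hX} and the relation $t\,\Pi_\V\tl^t=o_{cp}(1)$ were obtained without using the estimator. Let $\nu^t$ be a $0$-fit of $\bY^t$ with design $A$. By \eqref{eq:lil} and Proposition~\ref{prop:V}, $\Pi_\V\hl^t=\Pi_\V\nu^t=0$ for large $t$, which proves (i). Moreover, $A\nu^t$ then vanishes on $I_0$ and has norm $\|\bY^t\|$, so $A\nu^t\preceq R\,\bY^t$ for a constant $R$. Apply Proposition~\ref{prop:stab} with $y=\bY^t$ and $\nu=\nu^t$, once to $\tl^t$ and once to $\hl^t$. With probability tending to one,
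\[
\|A(\tl^t-\hl^t)\|\leq C\big(h(X^t,\bY^t)+2\beta^t/t\big),
\]
and (ii) follows as before.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cons}]
Formula \eqref{eq:X} uses only Assumption~\ref{as:model}, and it gives $X^t-\Lambda^*=o_{cp}(1)$. So it suffices to show that $\lambda_k\to\lambda_{opt}$ whenever $\lambda_k$ is an $\eps_k$-fit of $x_k$, with $x_k\to\Lambda^*$ and $0<\eps_k\to0$. By \eqref{eq:cons}, $A\lambda_k\to\Lambda^*$, so $\lambda_k$ is bounded. Lemma~\ref{lem:hoffman} provides $\mu_k\succeq0$ with $A\mu_k=A\lambda_k$ and $\mu_k\to\lambda_{opt}$. Since $\eps_k>0$, minimality gives $\varphi(\lambda_k)\leq\varphi(\mu_k)$. Every limit point $\lambda$ of $\lambda_k$ therefore satisfies $\lambda\succeq0$, $A\lambda=\Lambda^*$ and $\varphi(\lambda)\leq\varphi(\lambda_{opt})$, so it equals $\lambda_{opt}$.
\end{proof}

\section{Remark on bounded time intervals}\label{app:bounded}

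Asymptotic hypotheses alone cannot give tightness uniformly over all $t>0$. Indeed, suppose that $\Pi_\U e_j\neq0$, and add $t^{-1}e_j$ to $\hl^t$ for $t<1$. This preserves every hypothesis, both here and in \citet{GBD21}, but changes $\sqrt t\,\Pi_\U(\tl^t-\hl^t)$ by an unbounded deterministic term.

The uniform version does hold if $\varphi$ is bounded below and both $\sqrt t\,\hl^t$ and
\[
q^t=\beta^t\big(\varphi(0)-\inf\varphi\big)/\sqrt t
\]
are bounded on every interval $(0,T]$. For the log-cosh penalty used by \citet{GBD21} one has $q^t=0$. To prove the claim, note that the formula for $m_i$ in Step~1 gives $E_Y\|X^t\|=\|\bY^t\|$ for every $t>0$. By \eqref{eq:coercive} and \eqref{eq:mass},
\[
\kappa\sqrt t\,E_Y\|\tl^t\|\leq\|Y^t\|/\sqrt t+q^t .
\]
The right-hand side is bounded on $(0,T]$, because $Y^t=0$ near $t=0$. Markov's inequality gives tightness over $(0,T]$ for every $T$. Together with Theorem~\ref{thm:main}, this yields (ii) with $\sup_{t>0}$ in place of $\limsup_{t\to+\infty}$ in Definition~\ref{def:cp}.

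\end{document}
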